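# Tight Bounds on Pricing Pairs of Items for Single-Minded Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *graph pricing* problem, a seller with unlimited supply puts prices on items. Each buyer purchases a fixed pair of items if the pair fits his budget. Khandekar, Kimbrel, Makarychev and Sviridenko proved that the optimal profit is hard to approximate within $2-\varepsilon$ under the Unique Games Conjecture. Lee raised this to $4-\varepsilon$, which matches the 4-approximation of Balcan and Blum in the limit.

We determine, up to a constant factor, how far below 4 the approximation threshold lies when the budgets or the degrees are bounded. The threshold is

- $4-\Theta\big((\log T/T)^{2/7}\big)$ with $T$ distinct budgets,
- $4-\Theta\big(((\log\log B)^2/\log B)^{2/7}\big)$ with budgets in $[1,B]$, and
- $4-\Theta\big(\sqrt{\log d}/d^{1/4}\big)$ on weighted simple graphs of maximum degree $d$.

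The upper bounds come from one randomized algorithm based on semidefinite programming. The lower bounds assume the Unique Games Conjecture, a proof of which was announced in 2026. The lower bound for bounded degree uses a randomized reduction.

## 1 Introduction

A seller of software or recordings can serve one more customer at no cost, so her only decision is what to charge. The decision becomes hard when customers want bundles. A high price on one item earns more from some customers and drives others away from their whole bundle.

We study the case where every bundle has two items. The items are the vertices of a loopless multigraph $G=(V,E)$. An edge $e=\{u,v\}$ stands for a quantity $w_e>0$ of buyers, each with budget $b_e>0$. The seller chooses prices $p_v\ge0$ to maximize

$$\sum_{e=\{u,v\}:\;p_u+p_v\le b_e} w_e\,(p_u+p_v).$$

This is the *Graph Pricing* problem. The instances on which it is known to be hardest have many budget levels, spread over a huge range, and many buyers per item. We ask how much of each is needed.

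### 1.1 Related work

Guruswami et al. [8] showed that Graph Pricing is APX-hard, and Balcan and Blum [3] gave a 4-approximation. Khandekar, Kimbrel, Makarychev and Sviridenko [10] proved hardness $2-\varepsilon$ under Khot's Unique Games Conjecture (UGC) [11]. For larger bundles, see [5].

The closest work to ours is by Lee [14], who proved hardness $4-\varepsilon$ under the UGC. He introduced an intermediate problem, Generalized Max-Dicut with $T$ labels. For it he gave hardness $4-O(T^{-1/4})$ and a $(4-\Omega(1/T))$-approximation. His reduction places a dictatorship test on each arc of an acyclic digraph of Alon et al. [2].

Krauthgamer, Mehta and Rudra [13] obtained a factor of about 1.15 when all budgets are equal. Chalermsook, Kintali, Lipton and Nanongkai [4] obtained $4-\Omega(1/k)$ on $k$-partite graphs, and hence $4-\Omega(1/d)$ for maximum degree $d$. For a fixed set of budgets, Raghavendra's theorem [17] says that a semidefinite program (SDP) is optimal under the UGC, but it does not give the ratio.

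A recent preprint of OpenAI [16] gives a proof of the UGC. We keep the UGC as an explicit hypothesis. With [16], it can be dropped from all our statements.

### 1.2 Our results and techniques

**Theorem 1.1.** *There are absolute constants $0<c<C$ such that the following holds for all sufficiently large $T$, $B$ and $d$. Consider one of these classes of instances, with the indicated value of $\gamma$.*

| | Instances | $\gamma$ |
|---|---|---|
| (a) | at most $T$ distinct budgets | $(\log T/T)^{2/7}$ |
| (b) | all budgets in $[1,B]$ | $\big((\log\log B)^2/\log B\big)^{2/7}$ |
| (c) | weighted simple graphs of maximum degree at most $d$ | $\sqrt{\log d}\,/\,d^{1/4}$ |

*On this class, Graph Pricing has a randomized polynomial-time $(4-c\gamma)$-approximation. Assuming the UGC, it is NP-hard to approximate within $4-C\gamma$. In (a) and (b), hardness holds for unweighted simple graphs with integer budgets. In (c), hardness is under randomized reductions.*

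The same proofs show that the threshold of Generalized Max-Dicut is $4-\Theta(\sqrt{\log T/T})$ under the UGC. This closes the gap left in [14]; see Appendix B.

Our reduction (Section 3) keeps the geometrically growing budgets of [10] and the layered design of [14]. We change both the test and the layers. In our test, the events that the two endpoints of an edge are priced at zero have constant positive correlation. A solution without influential coordinates then pays a *quadratic* penalty for deviating from the solution that makes every item free with probability one half. We join the layers by jumps of geometrically distributed length, which preserves this penalty on an acyclic graph. The penalty absorbs two errors that would otherwise have order $\sqrt\varepsilon$. As a result, hardness $4-O(\varepsilon)$ needs only $\varepsilon^{-3/2}$ layers with $\varepsilon^{-2}\log(1/\varepsilon)$ budgets each.

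The algorithm (Section 4) shows that this many budgets are necessary. It tries five randomized pricings. If none achieves $4-\Omega(\varepsilon)$, then the SDP must spread a typical item over $K=\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ price scales. The endpoints of an edge must then be $\Omega(K/\varepsilon)$ scales apart on average, and this distance can be only an $O(\sqrt\varepsilon)$ fraction of all scales.

The last two steps use imbalance and random balanced partitions, as in the bounds of Ai et al. [1] on directed cuts. The first uses Gaussian thresholds and truncated Gaussian projections, in the spirit of [6] and [7].

## 2 Preliminaries

Throughout, $\varepsilon$ is smaller than a suitable absolute constant, $\varepsilon^{-1/2}$ is an integer, and $\Lambda=\ln(1/\varepsilon)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and $o(\cdot)$ refers to $\varepsilon\to0$. We write $[n]=\{1,\dots,n\}$.

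Let $OPT$ be the optimal profit. If the edge $e\ni v$ is within budget, we say that $v$ *earns* $w_ep_v$ from it. Put

$$R_v(q)=q\sum_{e\ni v:\;b_e\ge q}w_e,\qquad R(v)=\max_q R_v(q).$$

A vertex earns at most $R(v)$, so $OPT\le\sum_vR(v)$.

The algorithm of Balcan and Blum [3] prices each vertex at zero independently with probability $1/2$. Every other vertex takes the price that earns the most from its edges to those vertices. The expected profit is at least $\frac14\sum_vR(v)$.

We discretize prices using the set

$$Q=\{0\}\cup\{b_e(1-\varepsilon)^i:\ e\in E,\ i\in\mathbb Z_{\ge0},\ (1-\varepsilon)^i\ge\varepsilon/2\}.$$

With $T$ distinct budgets, $|Q|=O(T\Lambda/\varepsilon)$.

**Lemma 2.1.** *Some solution with prices in $Q$ has profit at least $OPT-\varepsilon\sum_vR(v)\ge(1-4\varepsilon)OPT$.*

*Proof.* Start from an optimal solution. If some budget lies in $[p_v,p_v/\varepsilon]$, round $p_v$ down to $Q$. The new price is at least $(1-\varepsilon)p_v$. Otherwise $R_v(p_v)=\varepsilon R_v(p_v/\varepsilon)\le\varepsilon R(v)$, and we lower $p_v$ to zero. Lowering prices violates no budget, so each vertex loses at most $\varepsilon R(v)$. □

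The next two lemmas let us build hard instances with arbitrary weights and parallel edges. The first is a deterministic version of [10, Lemma 2.2]. The second follows Trevisan's sparsification method [18]. Both are proved in Appendix A.

**Lemma 2.2.** *Fix $\varepsilon$ and $B$. Given an instance with integer budgets at most $B$, one can compute in polynomial time a number $\kappa$ and an unweighted instance on a simple graph, with no new budgets, whose optimum is $(1\pm O(\varepsilon))\,\kappa\,OPT$.*

**Lemma 2.3.** *Fix $\varepsilon$, $T$ and $K\ge1$. Consider an instance with at most $T$ distinct budgets, $\sum_ew_eb_e=K$ and $OPT\le2$. In randomized polynomial time, one can construct a weighted instance on a simple graph of maximum degree $O(K\varepsilon^{-2}\ln(T/\varepsilon))$ whose optimum is $OPT\pm O(\varepsilon)$ with probability at least $2/3$.*

A *unique game* with $r$ labels is a multiset of constraints $(u,v,\pi)$, where $u$ is a left vertex, $v$ is a right vertex and $\pi$ is a permutation of $[r]$. A labeling $\ell$ satisfies the constraint if $\ell(v)=\pi(\ell(u))$. The value of the game is the largest fraction of constraints that one labeling satisfies. The UGC states that for each $\eta>0$ there is an $r$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

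We use two analytic facts. The first is Gaussian hypercontractivity (see [15]). For independent standard Gaussians $Z_k$ and $s\ge2$,

$$\Big\|\sum_Ac_A\prod_{k\in A}Z_k\Big\|_s^2\le\sum_A(s-1)^{|A|}c_A^2. \tag{1}$$

The second is the invariance principle of [15], in the vector-valued form of Isaksson and Mossel.

**Theorem 2.4** ([9, Section 3]). *Fix a finite probability space $\Omega$ with an orthonormal basis of functions containing the constant $1$. Fix integers $K,D$ and $\xi>0$. There is a $\tau\in(0,1)$ with the following property for every $r$. Let $F_1,\dots,F_K$ be functions on $\Omega^r$, written as multilinear polynomials in this basis, with degree at most $D$, variance at most $1$ and all influences at most $\tau$. Let $\Psi:\mathbb R^K\to\mathbb R$ be 1-Lipschitz. Then replacing the nonconstant basis functions by independent standard Gaussians changes $\mathbb E\,\Psi(F_1,\dots,F_K)$ by at most $\xi$.*

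## 3 Reduction from Unique Games

In this section $K=\lceil\varepsilon^{-2}\Lambda\rceil$ and $N=\varepsilon^{-3/2}$.

**The test.** Give $\Omega=\{0,1,\dots,K\}$ the distribution in which $0$ has probability $\varepsilon$ and the other elements are equally likely. For $t\in[K]$, define a random pair $(x,y)$ as follows. Draw $y$ from $\Omega$. Set $x=0$ with probability

$$h_t(y)=\frac{3\varepsilon}4+\frac{\mathbf 1[y=0]}4+\beta\Big(\mathbf 1[y=t]-\frac{\mathbf 1[y\ne0]}K\Big),\qquad \beta=\frac{1-3\varepsilon/4}{1-1/K}.$$

Otherwise draw $x$ uniformly from $[K]$.

Since $\beta\le2$ and $K\varepsilon\ge3$, we have $0\le h_t\le1$. Since $\mathbb E\,h_t=\varepsilon$, the variables $x$ and $y$ have the same distribution. Since $h_t(t)=1$, the event $y=t$ forces $x=0$.

Let $\phi(x)=(\mathbf 1[x=0]-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$. Then

$$\mathbb E[\phi(x)\mid y]=\tfrac14\phi(y)+\psi_t(y),$$

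where $\psi_t$ is the last summand of $h_t$ divided by $\sqrt{\varepsilon(1-\varepsilon)}$. The function $\psi_t$ is orthogonal to $1$ and to $\phi$. Its variance $\rho^2$ does not depend on $t$, and $\rho^2\le8/(K\varepsilon)$.

Now draw $x,y\in\Omega^r$ by repeating this independently in each coordinate. For $f:\Omega^r\to\mathbb R$, put $U_tf(y)=\mathbb E[f(x)\mid y]$ and $\hat f(S)=\mathbb E[f(x)\prod_{k\in S}\phi(x_k)]$. Given the positions of its zeros, $x$ is independent of $y$. Hence

$$U_tf(y)=\sum_{S\subseteq[r]}\hat f(S)\prod_{k\in S}\big(\tfrac14\phi(y_k)+\psi_t(y_k)\big).$$

Define $U_0$ by the same formula with $\psi_0=0$, and let

$$\langle f,g\rangle_*=\mathbb E[f\,U_0g]=\sum_S4^{-|S|}\hat f(S)\hat g(S).$$

This form is positive semidefinite. Its seminorm satisfies $\|f\|_*\le\|f\|_2$ and $\|1\|_*=1$.

Fix $D$ with $K\,8^{-D/2}\le\varepsilon/2$, and let $I_k(f)=\sum_{S\ni k,\,|S|\le D}\hat f(S)^2$. Let $\tau$ be given by Theorem 2.4 for $\xi=\varepsilon/2$.

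**Lemma 3.1.** *If $f:\Omega^r\to[0,1]$ has $I_k(f)\le\tau$ for all $k$, then*

$$\mathbb E\max_{t\in[K]}|U_tf-U_0f|\le27\sqrt\varepsilon\,\|f-\tfrac12\|_*+\varepsilon.$$

*Proof.* The terms of $U_tf-U_0f$ for different sets $S$ are orthogonal. The term for $S$ has squared norm

$$\hat f(S)^2\big[(\tfrac1{16}+\rho^2)^{|S|}-16^{-|S|}\big]\le8^{-|S|}\hat f(S)^2.$$

So dropping the terms with $|S|>D$ changes the expected maximum by at most $\varepsilon/2$.

Theorem 2.4 applies to what remains. At a further cost of $\varepsilon/2$, we replace $\phi(y_k)$ and $\psi_t(y_k)$ by jointly Gaussian variables $G_k$ and $H_{t,k}$ with the same covariances. The family $G$ is independent of the family $H$. The $t$-th polynomial becomes

$$\Delta_t=\sum_{A\neq\emptyset}c_A\prod_{k\in A}H_{t,k},\qquad c_A=\sum_{S\supseteq A,\ |S|\le D}\hat f(S)\prod_{k\in S\setminus A}\frac{G_k}4 .$$

Take $s=\ln K\le3\Lambda$, so that $s\rho^2\le24\varepsilon$. For fixed $G$, inequality (1) gives

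$$\mathbb E_H\max_t|\Delta_t|\le\Big(\sum_t\mathbb E_H|\Delta_t|^s\Big)^{1/s}\le e\Big(\sum_{A\ne\emptyset}(24\varepsilon)^{|A|}c_A^2\Big)^{1/2}.$$

The expectation over $G$ of the last sum is at most

$$\sum_{S\neq\emptyset}\hat f(S)^2\big[(\tfrac1{16}+24\varepsilon)^{|S|}-16^{-|S|}\big]\le24\varepsilon\sum_{S\ne\emptyset}|S|\,8^{1-|S|}\hat f(S)^2\le96\varepsilon\,\|f-\tfrac12\|_*^2 .$$

Jensen's inequality and $e\sqrt{96}<27$ finish the proof. □

**The layers.** For $j\in[N+1]$, let $n_j=\min(j,N+1-j)$ and $\lambda_j=n_j^2/Z$, where $Z=\sum_jn_j^2=\Theta(N^3)$. Thus $\lambda$ is a distribution on $[N]$, and $\max_j\lambda_j=O(1/N)$.

For $0\le j\le N$, define a distribution $P(j,\cdot)$ on $\{j+1,\dots,N+1\}$ by

$$P(j,i)=\varepsilon(1-\varepsilon)^{i-j-1}\quad(j<i\le N),\qquad P(j,N+1)=(1-\varepsilon)^{N-j}.$$

**Lemma 3.2.** *Let $f_1,\dots,f_{N+1}:\Omega^r\to[0,1]$ and $F_j=\sum_iP(j,i)f_i$. Then*

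$$\sum_{j=1}^N\lambda_j\langle1-f_j,F_j\rangle_*\le\frac14+O(\varepsilon)-\frac12\sum_{j=1}^N\lambda_j\|F_j-\tfrac12\|_*^2 .$$

*Proof.* Put $Y_j=F_j-\frac12$ and $\Phi_j=\|F_j\|_*^2-\frac14=\langle1,Y_j\rangle_*+\|Y_j\|_*^2$. Then $|\Phi_j|\le2\|Y_j\|_*\le1$.

The definition of $P$ gives $F_j-F_{j-1}=\varepsilon(F_j-f_j)$. Therefore

$$\begin{aligned}\langle1-f_j,F_j\rangle_*&=\langle1-F_j,F_j\rangle_*+\frac1\varepsilon\langle F_j-F_{j-1},F_j\rangle_*\\&=\frac14-\|Y_j\|_*^2+\frac{\Phi_j-\Phi_{j-1}}{2\varepsilon}+\frac\varepsilon2\|F_j-f_j\|_*^2 .\end{aligned}$$

The last term is at most $\varepsilon/2$. For $j\in[N]$ we have $|\lambda_j-\lambda_{j+1}|\le3n_j/Z=3\sqrt{\lambda_j/Z}$. Summing by parts, with $\lambda_1=1/Z$ and $\lambda_{N+1}=0$, we get

$$\begin{aligned}\sum_{j=1}^N\lambda_j\frac{\Phi_j-\Phi_{j-1}}{2\varepsilon}&\le\frac1{2\varepsilon Z}+\sum_{j=1}^N\frac3\varepsilon\sqrt{\frac{\lambda_j}Z}\,\|Y_j\|_*\\&\le\frac1{2\varepsilon Z}+\frac{9N}{2\varepsilon^2Z}+\frac12\sum_{j=1}^N\lambda_j\|Y_j\|_*^2 .\end{aligned}$$

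The first two terms are $O(\varepsilon)$ because $N=\varepsilon^{-3/2}$. □

**The instance.** Given a unique game, create an item $(i,v,x)$ for each layer $i\in[N+1]$, right vertex $v$ and string $x\in\Omega^r$. Define $x^\pi$ by $x^\pi_{\pi(k)}=x_k$. For each $t\in[K]$, consider the following experiment.

1. Pick a random constraint $(u,v,\pi)$. Independently pick a random constraint $(u,v',\pi')$ at the same left vertex.
2. Pick $j\sim\lambda$ and $i\sim P(j,\cdot)$.
3. Pick $x,y\in\Omega^r$ from the test for $t$.

Each outcome of positive probability gives an edge with *tail* $(i,v',x^{\pi'})$, *head* $(j,v,y^\pi)$ and *level* $l=(j-1)K+t$. Its budget is $b_e=\varepsilon^{-l}$. Its weight is chosen so that its *mass* $w_eb_e$ equals the probability of the outcome. There are $NK$ budgets, and the total mass is $K$.

Fix any prices. The level of a price $p>0$ is the least integer $l$ with $p\le\varepsilon^{-l}$. We use two families of indicators:

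- $f_{i,v}(x)=1$ if the price of $(i,v,x)$ is at most $\varepsilon^{-(i-1)K}$;
- $g_{j,v,t}(y)=1$ if the price of $(j,v,y)$ has level $(j-1)K+t$.

For a left vertex $u$, let $f_{i,u}(x)$ be the average of $f_{i,v}(x^\pi)$ over the constraints $(u,v,\pi)$. Define $g_{j,u,t}$ in the same way. Then $\sum_tg_{j,u,t}\le1-f_{j,u}$. For a left or right vertex $z$, put $F_{j,z}=\sum_iP(j,i)f_{i,z}$. Finally, let

$$\mathrm{val}(u)=\sum_{j=1}^N\lambda_j\sum_{t=1}^K\mathbb E\big[g_{j,u,t}\,U_tF_{j,u}\big]\in[0,1].$$

Below, $u$ is distributed as in step 1.

**Lemma 3.3.** *The profit is at most $\mathbb E_u\mathrm{val}(u)+O(\varepsilon)$.*

*Proof.* An item whose price has level $l$ earns nothing from edges of lower level. From an edge of level $l'\ge l$, it earns at most $\varepsilon^{l'-l}$ times the mass. Let $\zeta(v,x)$ be the fraction of constraints at $v$ times the probability of $x$. These numbers sum to 1.

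The edges of level $(j-1)K+t$ with tail $(i,v,x)$ have mass $\lambda_jP(j,i)\zeta(v,x)$. So all tails together earn at most

$$2\sum_i\max_j\lambda_jP(j,i)\le2(N\varepsilon+1)\max_j\lambda_j=O(\varepsilon).$$

The edges of any one level with head $(j,v,y)$ have mass at most $\lambda_j\zeta(v,y)$. So heads earn $O(\varepsilon)$ in total from edges whose level exceeds that of their price.

It remains to count edges that are within budget and whose level equals that of the head's price. Since $i>j$, such an edge has budget at most $\varepsilon^{-(i-1)K}$. Thus $f=1$ at its tail and $g=1$ at its head. The edges with these two properties have total mass $\mathbb E_u\mathrm{val}(u)$. □

**Theorem 3.4.** *Let $\eta=\varepsilon\tau^2/(4DN)$. If the game has value at least $1-\eta$, then $OPT\ge1-3\varepsilon$. If it has value at most $\eta$, then $OPT\le\frac14+O(\varepsilon)$.*

*Proof.* Suppose that $\ell$ satisfies a $1-\eta$ fraction of the constraints. Price $(j,v,y)$ at zero if $y_{\ell(v)}=0$, and at $\varepsilon^{-((j-1)K+y_{\ell(v)})}$ otherwise.

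Consider the experiment for $t$. With probability at least $(1-2\eta)(1-\varepsilon)/K$, both constraints are satisfied and $y_{\ell(u)}=t$. Then $x_{\ell(u)}=0$, so the tail is free and the head charges the whole budget. Summing over $t$ gives $OPT\ge1-3\varepsilon$.

Now suppose that the value is at most $\eta$, and fix any prices. Call $u$ *influential* if $I_k(F_{j,u})>\tau$ for some $j\in[N]$ and some $k$. Label each influential $u$ by such a $k$.

The function $I_k$ is convex, and it is at most 1 on $[0,1]$-valued functions. So at least a $\tau/2$ fraction of the constraints $(u,v,\pi)$ at an influential $u$ have $I_{\pi(k)}(F_{j,v})\ge\tau/2$. For each $v$, at most $2DN/\tau$ labels $k'$ satisfy $I_{k'}(F_{j,v})\ge\tau/2$ for some $j\in[N]$. Label $v$ by a random one of them, if there is any.

In expectation this labeling satisfies at least a fraction $\Pr[u\text{ is influential}]\cdot\tau^2/(4DN)$ of the constraints. Hence $u$ is influential with probability at most $\varepsilon$.

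Take a vertex $u$ that is not influential, and drop it from the subscripts. Since $U_tF_j\ge0$, we have pointwise

$$\sum_tg_{j,t}\,U_tF_j\le(1-f_j)\max_tU_tF_j\le(1-f_j)\,U_0F_j+\max_t|U_tF_j-U_0F_j| .$$

Lemmas 3.1 and 3.2 now give

$$\mathrm{val}(u)\le\frac14+O(\varepsilon)+\sum_j\lambda_j\Big(27\sqrt\varepsilon\,\|F_j-\tfrac12\|_*-\tfrac12\|F_j-\tfrac12\|_*^2\Big)\le\frac14+O(\varepsilon).$$

Thus $\mathbb E_u\mathrm{val}(u)\le\frac14+O(\varepsilon)$, and Lemma 3.3 completes the proof. □

### 3.1 UG Hardness

*Proof of the hardness claims in Theorem 1.1.* For fixed $\varepsilon$, the reduction takes polynomial time. Under the UGC, Theorem 3.4 shows that approximation within $4-O(\varepsilon)$ is NP-hard.

The instances have $NK=O(\varepsilon^{-7/2}\Lambda)$ distinct integer budgets. The logarithm of the largest is $NK\Lambda=O(\varepsilon^{-7/2}\Lambda^2)$. Lemma 2.2 makes the graph simple and unweighted.

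By Lemma 3.3 we always have $OPT\le2$, so we may apply Lemma 2.3 instead. It gives weighted simple graphs of degree $O(\varepsilon^{-4}\Lambda^2)$.

In each of the cases (a), (b) and (c), we can choose $\varepsilon=\Theta(\gamma)$ so that the relevant bound is at most $T$, $\ln B$ or $d$. □

## 4 A Matching Algorithm

**Theorem 4.1.** *There are an absolute constant $c_0>0$ and a randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, whose expected profit is at least $(1+\varepsilon)OPT/4$ whenever one of the following holds:*

*(a) there are $T\le c_0\varepsilon^{-7/2}\Lambda$ distinct budgets;*

*(b) the budgets lie in $[1,B]$, where $\ln B\le c_0\varepsilon^{-7/2}\Lambda^2$;*

*(c) the graph is simple and has maximum degree $d\le c_0\varepsilon^{-4}\Lambda^2$.*

A suitable choice of $\varepsilon=\Theta(\gamma)$ gives the algorithmic claims of Theorem 1.1.

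### 4.1 SDP Relaxation

Scale the weights so that $\sum_vR(v)=1$. Replace each edge $\{u,v\}$ by arcs $(u,v)$ and $(v,u)$ with the same weight and budget. An arc $a=(u,v)$ accounts for what its head $v$ earns.

The SDP has a unit vector $\mathbf x_0$ and vectors $\mathbf x_{v,q}$ for $v\in V$ and $q\in Q$. Write $\mu_{uv}(p,q)=\langle\mathbf x_{u,p},\mathbf x_{v,q}\rangle$ and $\mu_v(q)=\|\mathbf x_{v,q}\|^2$. We maximize

$$\sum_{a=(u,v)}w_a\sum_{p+q\le b_a}q\,\mu_{uv}(p,q)$$

subject to

$$\sum_q\mathbf x_{v,q}=\mathbf x_0,\qquad\langle\mathbf x_{v,p},\mathbf x_{v,q}\rangle=0\ \ (p\ne q),\qquad\mu_{uv}(p,q)\ge0 .$$

Each $\mu_{uv}$ is a distribution with marginals $\mu_u$ and $\mu_v$. We compute a feasible solution within $\varepsilon$ of the SDP optimum. As is customary, we describe the rounding in real arithmetic.

The algorithm returns the best of five candidate solutions. The first is that of Balcan and Blum. The others are defined in the proofs below. **For the rest of the section, assume for contradiction that every candidate has expected profit less than $(1+\varepsilon)OPT/4$.** Note that this quantity is at most $(1+\varepsilon)/4$.

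The first candidate shows that $OPT\ge1-\varepsilon$. By Lemma 2.1, our SDP solution has value at least $1-4\varepsilon$. Consequently

$$W:=\sum_{v,q}\mu_v(q)R_v(q)\in[1-4\varepsilon,1].$$

The analysis uses the following experiment. Choose an arc $a=(u,v)$ and prices $p,q\in Q$ with probability

$$w_a\,q\,\mu_{uv}(p,q)\,\mathbf 1[q\le b_a]/W.$$

Then draw a fresh price $p'\sim\mu_u$. The value of the SDP solution gives

$$\Pr[p+q>b_a]\le4\varepsilon. \tag{2}$$

The pair $(v,q)$ has probability $\mu_v(q)R_v(q)/W$. So for any sets $S_v\subseteq Q$,

$$\Pr[q\in S_v]\le1.01\sum_vR(v)\mu_v(S_v)\le1.01\max_v\mu_v(S_v). \tag{3}$$

Say that a candidate has *gain* $\Gamma$ if its expected profit is at least $(1-\varepsilon)W(1+\Gamma)/4$. By our assumption, every gain is at most $7\varepsilon$.

Three candidates use *biased rounding*. Each vertex receives a tentative price $P_v$ with distribution $\mu_v$, and a random bias $y_v\in[-1,1]$. Given these, each vertex independently keeps $P_v$ with probability $(1-y_v)/2$, and otherwise takes price zero. Count only arcs whose head keeps its price and whose tail does not. This gives the gain

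$$\Gamma=\mathbb E_{a,q}\;\mathbb E\big[y_u-y_v-y_uy_v\mid P_v=q\big]. \tag{4}$$

If the tentative prices are independent and $y_v=y(v,P_v)$ for a function $y$, this becomes

$$\Gamma=\mathbb E\big[y(u,p')-y(v,q)-y(u,p')\,y(v,q)\big]. \tag{5}$$

**Lemma 4.2.** $\Pr[p'\le(1+\varepsilon)b_a-q]\le7\varepsilon$. *In particular,* $\Pr[p'\le\varepsilon q]\le7\varepsilon$.

*Proof.* The second candidate draws independent prices $P_v\sim\mu_v$. Each vertex takes the price $(1-\varepsilon)P_v$ or zero according to a fair coin.

Suppose that the head of $a$ takes the price $(1-\varepsilon)q$, where $q\le b_a$. The edge is within budget if the tail's coin gives zero. It is also within budget if $P_u\le(1+\varepsilon)b_a-q$. So the first probability in the lemma is a gain. The second claim follows from $q\le b_a$. □

**Lemma 4.3.** *The distributions of $(u,p')$ and $(v,q)$ are at $\ell_1$ distance at most $8\sqrt\varepsilon$.*

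*Proof.* The third candidate uses (5). The function $y$ is $\sqrt\varepsilon$ times the sign of the first distribution minus the second. The gain is at least $\sqrt\varepsilon$ times the distance, minus $\varepsilon$. □

### 4.2 Gaussian Rounding

The *blocks* are $\{0\}$ and the nonempty sets $Q\cap(\varepsilon^{-(k-1)/2},\varepsilon^{-k/2}]$ for $k\in\mathbb Z$. Number them $0,1,\dots,L$ in increasing order, and let $\sigma(q)$ be the number of the block containing $q$. Then

$$\sigma(q_1)\le\sigma(q_2)-3\quad\Longrightarrow\quad q_1\le\varepsilon q_2. \tag{6}$$

In the experiment, let $J$ be the block containing $q$. It is never $\{0\}$.

Put $\alpha=700\varepsilon$. Let $\theta_u$ be the least price in $Q$ with $\mu_u([0,\theta_u])>\alpha$, and let $A_u=Q\cap[0,\theta_u)$. Thus $\mu_u(A_u)\le\alpha$. We first show that this rare set of tail prices becomes likely once the head's price lies in $J$.

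**Lemma 4.4.** *With probability at least $0.97$, we have $\mu_{uv}(A_u\times J)\ge\mu_v(J)/200$, and hence $\mu_v(J)\le200\alpha$.*

*Proof.* Let $J'=J\cap[0,b_a]$. We exclude three events.

The first is $\theta_u\le b_a$. By Lemma 4.2 and Markov's inequality,

$$\Pr[\theta_u\le(1+\varepsilon)b_a-q]\le7\varepsilon/\alpha=0.01.$$

Outside this event and the event in (2), we have $\theta_u>\varepsilon b_a$ and $p\in A_u$. The edges at $u$ with budgets in an interval $[b,2b)$ satisfy $\sum w_eb_e\le2R(u)$. Therefore

$$\Pr[\theta_u\le b_a<\theta_u/\varepsilon,\ p\in A_u]\le\frac\alpha W\sum_u2\lceil\log_2(1/\varepsilon)\rceil R(u)=o(1).$$

So the first event has probability at most $0.01+o(1)$.

The second is $\mu_v(J')<\mu_v(J)/100$. It implies $\mu_v(J\cap[0,q])<\mu_v(J)/100$. The prices $q$ with the latter property carry at most a hundredth of the $\mu_v$-measure of each block. By (3), this event has probability at most $0.0101$.

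The third is that the pairs over budget carry more than half of $\mu_{uv}(Q\times J')$. Given $a$ and $J$, the pair $(p,q)$ is distributed on $Q\times J'$ in proportion to $q\,\mu_{uv}(p,q)$. Prices in $J$ differ by a factor of at most $\varepsilon^{-1/2}$. So this event forces $\Pr[p+q>b_a\mid a,J]\ge\sqrt\varepsilon/2$. By (2), it has probability at most $8\sqrt\varepsilon$.

Outside the three events, $A_u$ contains every price in $Q$ up to $b_a$. Hence $\mu_{uv}(A_u\times J)\ge\mu_v(J')/2\ge\mu_v(J)/200$. □

Set $\delta=10^{16}\varepsilon^2/\Lambda$. Let $k_v$ be the least $k$ such that the blocks $0,\dots,k$ have total $\mu_v$-measure at least $0.1$.

**Lemma 4.5.** *With probability at least $0.8$, we have $\mu_v(J)<\delta$ and $\sigma(q)>k_v$.*

*Proof.* Call a block a *target* of $v$ if its number exceeds $k_v$ and its $\mu_v$-measure lies in $[\delta,200\alpha]$. By (3),

$$\Pr[\sigma(q)\le k_v,\ \mu_v(J)\le200\alpha]\le1.01(0.1+200\alpha)\le0.11.$$

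In view of Lemma 4.4, it suffices to show that $J$ is a target of $v$ with probability at most $0.04$.

We define the fourth candidate. Write $\mathbf x_v(S)=\sum_{q\in S}\mathbf x_{v,q}$, and draw one standard Gaussian vector $\mathbf g$ for all vertices.

Let $J_1,\dots,J_s$ be the targets of $v$, with measures $m_1,\dots,m_s$. These measures sum to at most $0.9$. The variables $G_i=\langle\mathbf g,\mathbf x_v(J_i)\rangle/\sqrt{m_i}$ are independent standard Gaussians. Choose thresholds $\tau_i$ with

$$r_i:=\Pr[G_i\ge\tau_i]=\frac{m_i}{1-m_1-\dots-m_{i-1}}\le10m_i .$$

Since $r_i=O(\varepsilon)$, we have $\tau_i\ge\sqrt\Lambda$.

Find the first $i$ with $G_i\ge\tau_i$, and draw $P_v$ from $\mu_v$ conditioned on $J_i$. If there is no such $i$, condition on the complement of the targets instead. Then $P_v$ has distribution $\mu_v$. The bias $y_v$ is $z_v=\langle\mathbf g,\mathbf x_v(A_v)\rangle$ truncated to $[-1,1]$.

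To evaluate (4), fix $a=(u,v)$ and $q$. For $\mathbf g$, conditioning on $P_v=q$ means conditioning on an event of probability at least $\delta$ that is determined by $G_1,\dots,G_s$. The variables $z_u$ and $z_v$ have variance at most $\alpha$. So replacing $y$ by $z$ changes the conditional expectation by at most $e^{-\Omega(1/\alpha)}/\delta=o(\varepsilon)$.

The set $A_v$ is an initial segment of $Q$ of measure less than $0.1$, so it meets no target of $v$. We can therefore write

$$z_u=\sum_ic_iG_i+z',\qquad c_i=\frac{\mu_{uv}(A_u\times J_i)}{\sqrt{m_i}}\ge0,$$

where the pair $(z',z_v)$ is independent of $G_1,\dots,G_s$. It follows that

$$\mathbb E[z_v\mid P_v=q]=0,\qquad\mathbb E[z_uz_v\mid P_v=q]=\mathbb E[z_uz_v]\le\alpha .$$

The conditioning leaves each $G_i$ unrestricted or restricts it to one side of $\tau_i$. In every case, Cauchy–Schwarz gives

$$\mathbb E[G_i\mid P_v=q]\ge\mathbb E[G_i\mid G_i<\tau_i]\ge-\frac{\sqrt{r_i}}{1-r_i}\ge-4\sqrt{m_i}.$$

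Hence $\mathbb E[z_u\mid P_v=q]\ge-4\sum_i\mu_{uv}(A_u\times J_i)\ge-4\alpha$.

Suppose now that $J=J_i$ is a target and that the inequality of Lemma 4.4 holds. Then $G_i\ge\sqrt\Lambda$ and $c_i\ge\sqrt\delta/200$. The last bound improves by $\sqrt{\delta\Lambda}/200=5\cdot10^5\varepsilon$.

If $J$ were a target with probability more than $0.04$, this improvement would occur with probability at least $0.01$. The gain would be at least $5000\varepsilon-5\alpha-o(\varepsilon)>7\varepsilon$, which is impossible. □

From now on, let $K=\lfloor0.01/\delta\rfloor=\Theta(\varepsilon^{-2}\Lambda)$. Call a pair $(v,q)$ *deep* if $\sigma(q)\ge k_v+K+3$. There are at most $K+2$ blocks with numbers strictly between $k_v$ and $k_v+K+3$. So Lemma 4.5 and (3) give

$$\Pr[(v,q)\text{ is deep}]\ge0.8-1.01(K+2)\delta\ge0.78. \tag{7}$$

### 4.3 Bounded Budgets

*Proof of Theorem 4.1(a) and (b).* An interval $[\varepsilon b/2,b]$ meets at most four blocks, so $L\le4T$. If the budgets lie in $[1,B]$, then $L\le2\ln B/\Lambda+5$. In both cases $L\le4c_0\varepsilon^{-7/2}\Lambda+5$.

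Let $\Delta=\sigma(p')-\sigma(q)$. By Lemma 4.3, $\mathbb E\,\Delta\le8\sqrt\varepsilon L$. By Lemma 4.2 and (6), $\Pr[\Delta\le-3]\le7\varepsilon$. Thus

$$\mathbb E|\Delta|\le8\sqrt\varepsilon L+2(2+7\varepsilon L)\le9\sqrt\varepsilon L+4 .$$

Put $h=2\lfloor1/(400\varepsilon)\rfloor$. Then $hK=\Theta(\varepsilon^{-3}\Lambda)$. So if $c_0$ is small enough,

$$\mathbb E|\Delta|\le0.04\,hK. \tag{8}$$

Next, suppose that $(u,p')$ is deep and $|\Delta|<K$. Then $k_u\le\sigma(q)-3$, and so $\mu_u([0,\varepsilon q])\ge0.1$ by (6). Lemma 4.2 and Markov's inequality give

$$\Pr[(u,p')\text{ is deep and }|\Delta|<K]\le70\varepsilon. \tag{9}$$

We define the fifth candidate. Cut the integers into *windows* of length $hK$, with a uniformly random shift. Cut each window into $h$ *cells* of length $K$. Independently in each window, give a random half of the cells the sign $+1$ and the rest the sign $-1$. For a deep pair $(v,q)$, let $y(v,q)$ be the sign of the cell containing $\sigma(q)$. For other pairs let $y(v,q)=0$. Use independent tentative prices.

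Average (5) over the signs. The linear terms vanish. The product $y(u,p')y(v,q)$ has mean zero unless both pairs are deep and fall in the same window. In that case its mean is $1$ if they share a cell, and $-1/(h-1)$ if they do not.

By (7) and Lemma 4.3, both pairs are deep with probability at least $0.55$. By (8), they fall in different windows with probability at most $0.04$. By (9), they are deep and share a cell with probability at most $70\varepsilon$. So the gain is at least

$$\frac{0.51-70\varepsilon}{h-1}-70\varepsilon\ge30\varepsilon,$$

a contradiction. □

### 4.4 Bounded Degree

*Proof of Theorem 4.1(c).* We show that the first candidate is too good.

Call a positive price $q\in Q$ *near-optimal* for $v$ if $R_v(q)\ge(1-40\varepsilon)R(v)$. We have

$$\sum_{v,q}\mu_v(q)\big(R(v)-R_v(q)\big)=1-W\le4\varepsilon.$$

So by (3), the price $q$ in the experiment is near-optimal with probability at least $0.899$.

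Call $v$ *flat* if at least $K$ blocks contain a near-optimal price for $v$. If $v$ is not flat, its near-optimal prices in blocks of measure less than $\delta$ have total measure at most $K\delta\le0.01$. By Lemma 4.5 and (3), $v$ is flat with probability at least $0.68$. Using (3) again, $\sum_{v\text{ flat}}R(v)\ge1/2$.

Fix a flat vertex $v$, and let $k=\lfloor K/3\rfloor$. By (6), there are near-optimal prices $q_1,\dots,q_k$ with $q_i\le\varepsilon q_{i+1}$. Let $E_i$ be the set of edges at $v$ with budgets in $[q_i,q_{i+1})$, where $q_{k+1}=\infty$. Edges with larger budgets contribute at most $\varepsilon R(v)$ to $R_v(q_i)$. Hence

$$q_i\,w(E_i)\ge(1-41\varepsilon)R(v).$$

At least $k/2$ of the sets $E_i$ have at most $2d/k$ edges. We consider only these.

Run the Balcan–Blum algorithm. For $e\ni v$, put $\xi_e=1$ if the other endpoint is priced at zero in the random step, and $\xi_e=-1$ otherwise. The graph is simple, so these signs are independent. With probability $1/2$, independently of the signs, $v$ chooses its own price. It then earns at least $\max_iX_i$, where

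$$X_i=\frac{q_i}2\sum_{e\in E_i}w_e(1+\xi_e).$$

Split $E_i$ into $s=\lfloor(\ln k)/5\rfloor$ groups, possibly empty, of at most $n_0=\lceil2d/(ks)\rceil$ edges each. Since $ks=\Theta(\varepsilon^{-2}\Lambda^2)$, a small enough $c_0$ ensures that $1/(2\sqrt{n_0})\ge50\varepsilon$.

Let $S=\sum w_e\xi_e$ be the sum over one group. It is symmetric, and $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,

$$S\ge\tfrac12\Big(\sum w_e^2\Big)^{1/2}\ge50\varepsilon\sum w_e .$$

All $s$ groups satisfy this with probability at least $(3/32)^s\ge k^{-1/2}$. The sets $E_i$ are disjoint. So some $i$ has this property, except with probability at most $e^{-\sqrt k/2}\le\varepsilon$.

The expected earnings of a flat vertex are therefore at least

$$\tfrac14(1-\varepsilon)(1-41\varepsilon)(1+50\varepsilon)R(v)\ge\tfrac14(1+2\varepsilon)R(v).$$

Every other vertex earns at least $R(v)/4$ in expectation. The expected profit is at least $(1+\varepsilon)/4$, a contradiction. □

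## References

[1] J. Ai, S. Gerke, G. Gutin, A. Yeo, and Y. Zhou. Bounds on maximum weight directed cut. arXiv:2304.10202, 2023.

[2] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, and A. Scott. Maximum directed cuts in acyclic digraphs. *J. Graph Theory*, 55:1–13, 2007.

[3] M.-F. Balcan and A. Blum. Approximation algorithms and online mechanisms for item pricing. *Theory of Computing*, 3:179–195, 2007.

[4] P. Chalermsook, S. Kintali, R. Lipton, and D. Nanongkai. Graph pricing problem on bounded treewidth, bounded genus and $k$-partite graphs. arXiv:1203.1940, 2012.

[5] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In *FOCS*, 2013.

[6] M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for unique games. In *STOC*, 2006.

[7] M. Charikar and A. Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In *FOCS*, 2004.

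[8] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, and F. McSherry. On profit-maximizing envy-free pricing. In *SODA*, 2005.

[9] M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.*, 189:347–396, 2012. arXiv:0903.3362.

[10] R. Khandekar, T. Kimbrel, K. Makarychev, and M. Sviridenko. On hardness of pricing items for single-minded bidders. In *APPROX*, 2009.

[11] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[12] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37:319–357, 2007. (Source of the influence decoding used in Theorem 3.4.)

[13] R. Krauthgamer, A. Mehta, and A. Rudra. Pricing commodities, or how to sell when buyers have restricted valuations. In *WAOA*, 2007.

[14] E. Lee. Hardness of graph pricing through generalized Max-Dicut. In *STOC*, 2015. arXiv:1405.0740.

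[15] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171:295–341, 2010.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[17] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[18] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.

## A Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Pricing every item at $1/2$ shows that the optimum is at least the total weight. Scale the total weight to $|E|B/\varepsilon$, and round each weight down to an integer. This loses at most an $\varepsilon$ fraction of the optimum. We may therefore assume that the instance consists of $m$ edges of weight 1, with $m$ polynomially bounded and $OPT\ge m$.

Take a prime $s\ge\max\{m,\ B^2(B/\varepsilon+1)^4/\varepsilon^2\}$ of polynomial size. Assign distinct elements $c_e\in\mathbb F_s$ to the edges. Replace each vertex $v$ by copies $(v,x,y)$ with $x,y\in\mathbb F_s$. For $e=\{u,v\}$, join $(u,x,y)$ and $(v,x',y')$ by an edge of budget $b_e$ whenever $xx'+y+y'=c_e$.

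The new graph is simple, and each edge has $s^3$ copies. Copying optimal prices gives profit $s^3\,OPT$.

For the converse, let $M$ be the biadjacency matrix of the copies of one edge. Let $\mathbf J_n$ denote the $n\times n$ all-ones matrix. Then $MM^\top=sI+\mathbf J_{s^2}-I_s\otimes\mathbf J_s$, so the second singular value of $M$ is $\sqrt s$. By the expander mixing lemma, the fraction of these copies joining two sets of densities $\beta$ and $\beta'$ is $\beta\beta'\pm s^{-1/2}$.

Take any prices for the new instance. Lower those above $B$ to zero, and round the others down to multiples of $\varepsilon$. This loses at most $2\varepsilon$ per edge and leaves at most $B/\varepsilon+1$ price values. Give each original vertex the price of an independent random copy; the expected profit is at most $OPT$.

Apply the mixing bound to each pair of price values. The profit of the prices we started from, divided by $s^3$, is at most

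$$OPT+m\big(2\varepsilon+B(B/\varepsilon+1)^2s^{-1/2}\big)\le(1+3\varepsilon)OPT.\qquad□$$

*Proof of Lemma 2.3.* Consider the distribution that picks the edge $e$ with probability $w_eb_e/K$. Let $\xi(v)$ be the probability that the edge contains $v$. Put $D=\lceil C_1K\varepsilon^{-2}\ln(T/\varepsilon)\rceil$ for a large constant $C_1$. Put $n=\lceil100KD|V|^2/\varepsilon\rceil$ and $m=nD$.

Make $\lceil n\xi(v)\rceil$ copies of each vertex $v$, which is at most $3n$ copies in all. Repeat the following $m$ times independently. Sample an edge $e$, pick a random copy of each endpoint, and join the two copies by an edge of budget $b_e$ and weight $K/(mb_e)$.

For fixed prices on the copies, the profit is $K/m$ times a sum of $m$ independent variables in $[0,1]$. Its mean is at most $OPT\le2$, and equals $OPT$ for copied optimal prices. By Bernstein's inequality, it deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2m/(5K)}$.

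Take a union bound over the copied optimal prices and the at most $|Q|^{3n}$ solutions with prices in $Q$. Together with Lemma 2.1, it shows that the new optimum is $OPT\pm O(\varepsilon)$ with probability at least $0.9$.

Now delete every edge that is parallel to another or has an endpoint of degree more than $2D$. A sample contains a given copy with probability at most $1/n$. Two samples join the same pair of copies with probability at most $|V|^2/n^2$. So, by a Chernoff bound, the expected sum of $w_eb_e$ over the deleted edges is at most

$$K\big(2e^{-D/3}+D|V|^2/n\big)\le\varepsilon/10.$$

With probability at least $0.9$, the deletion changes the optimum by at most $\varepsilon$. □

## B Generalized Max-Dicut

An instance of Generalized Max-Dicut [14] is a loopless weighted digraph, possibly with parallel arcs, with a label $t_a\in[T]$ on each arc. A solution labels the vertices from $\{0,\dots,T\}$. It collects the weight of $a=(u,v)$ if $u$ gets $0$ and $v$ gets $t_a$.

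**Theorem B.1.** *For large $T$, Generalized Max-Dicut has a randomized polynomial-time $(4-\Omega(\sqrt{\log T/T}))$-approximation. Assuming the UGC, it is NP-hard to approximate within $4-O(\sqrt{\log T/T})$, even on acyclic digraphs.*

*Proof.* For hardness, take the instance of Section 3. Direct each edge from tail to head, and give it the label $t$ and a weight equal to its mass. This digraph is acyclic.

Associate the label $0$ with price zero, and the label $t\ge1$ in layer $j$ with the price $\varepsilon^{-((j-1)K+t)}$. The value of a labeling is then exactly $\mathbb E_u\mathrm{val}(u)$. The proof of Theorem 3.4 gives a gap of $1-3\varepsilon$ against $\frac14+O(\varepsilon)$, using $\lceil\varepsilon^{-2}\Lambda\rceil$ labels.

For the algorithm, follow Section 4 with these changes.

- Let $Q=\{0,\dots,T\}$, with each label its own block.
- Let $R_v(q)$ be the weight of the arcs into $v$ with label $q$, so that $R_v(0)=0$.
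- Let the SDP maximize $\sum_aw_a\mu_{uv}(0,t_a)$.
- In the experiment, pick $(a,p,q)$ with probability $w_a\mu_{uv}(p,q)\mathbf 1[q=t_a]/W$.

Use the first, third and fourth candidates, and assume that each has expected value less than $(1+\varepsilon)OPT/4$. As before, $W\ge1-4\varepsilon$ and $\Pr[p\ne0]\le4\varepsilon$. Statements (3), (4), (5) and Lemma 4.3 hold with the same proofs.

Let $A_u=\{0\}$ if $\mu_u(0)\le\alpha$, and $A_u=\emptyset$ otherwise. We have $\sum_vR(v)\mu_v(0)\le1-W\le4\varepsilon$. So (3) gives $\Pr[\mu_v(0)>\alpha]\le0.006$, and Lemma 4.3 gives $\Pr[\mu_u(0)>\alpha]\le0.01$. By Markov's inequality, $\Pr[\mu_{uv}(0,q)<\mu_v(q)/2]\le8\varepsilon$. Hence the conclusion of Lemma 4.4 holds.

Each $A_u$ is again an initial segment of measure at most $\alpha$, so Lemma 4.5 and (7) follow unchanged. But no pair is deep if $T\le K=\Theta(\varepsilon^{-2}\Lambda)$. This contradicts (7) for a suitable $\varepsilon=\Theta(\sqrt{\log T/T})$. □
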